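# Provable Square-Root Acceleration of In-Context Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Transformer with fixed weights can evaluate a policy by running one temporal difference (TD) update per layer. Wang, Chandra and Zhang (2025) study these weights inside a sparse parameter space and prove that their error decays as $\gamma^L$ with the depth $L$. The required depth is therefore linear in the horizon $H=1/(1-\gamma)$. Momentum reduces $H$ to $\sqrt H$ on reversible chains, but complex eigenvalues obstruct it in general. How fast can the best weights in the same space be? We answer this question for every fixed number $n\ge3$ of states. Relative error $\delta$ on all tasks, reversible or not, takes depth $\Theta_n(\sqrt H\log(1/\delta))$. No TD method with task-independent scalar step sizes and momentum attains this depth, because the best horizon exponent of such methods is exactly $n/(n+2)$. The overhead of our construction is at most quasi-polynomial in $n\log H$, and we prove that some dependence on $n$ is necessary. Consequently, at long horizons and on task distributions with a density bounded below, the optimal Monte Carlo pretraining loss is exponentially smaller in $L$ than that of every such TD method.

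## 1 Introduction

In-context reinforcement learning (ICRL) refers to a network that solves a new task from data in its input, with its parameters frozen. Wang et al. (2025a) construct weights $\theta^{\rm TD}_L$ under which an $L$-layer linear Transformer performs $L$ TD updates, and they observe these weights after pretraining. To explain this, Wang et al. (2025b) propose that ICRL weights minimize the pretraining loss. They fix a finite state space, place the transition matrix and the rewards in the prompt, and let $L$ grow. They introduce a sparse parameter space $\Theta$ and its weight-sharing subspace $\Theta^{\rm Looped}$. They prove that the prediction of $\theta^{\rm TD}_L$ converges at rate $\gamma^L$, and that its expected pretraining update in $\Theta^{\rm Looped}$ tends to zero.

A loss that vanishes in the limit does not show how $\theta_L^{\rm TD}$ compares with other weights of equal depth. Two questions remain:

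(i) What is the fastest convergence that any weights in $\Theta$ achieve?

(ii) Can a variant of TD achieve it?

Both questions are delicate because the chain may be non-reversible. The known lower bounds against accelerating value iteration use more states than iterations, so they do not apply when $n$ is fixed and $L\to\infty$. The known accelerated iterations restrict the spectrum of the chain. We make three contributions.

1. (Inference Time Convergence) We construct weights in $\Theta$ that reach relative error $\delta$ on every $n$-state task at depth $O_n(\sqrt H\log(1/\delta))$. We prove a lower bound that matches in $H$ and $\delta$. It also shows that depth $\Omega(\min\{H,\sqrt{nH}\})$ is always necessary.
2. (Limits of TD and Looping) We determine the best horizon exponent of TD with scalar step sizes and momentum, and we bound that of any fixed looped layer. Both exceed $1/2$.
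3. (Global Minimum of Pretraining Loss) We transfer the separation from TD to the Monte Carlo pretraining loss.

The table gives the number of layers or iterations spent per constant factor of accuracy, for large $H$ and $L\to\infty$.

| Predictor | Layers or iterations | Source |
|---|---|---|
| $\theta_L^{\rm TD}$ | $\Theta(H)$ | Wang et al. (2025b) |
| Any fixed looped sparse layer | $\Omega(H^{1-1/n})$ | Theorem 4 |
| Best TD with scalar step sizes and momentum | $\Theta(H^{n/(n+2)})$ | Theorem 3 |
| Best weights in $\Theta$ | $\Theta_n(H^{1/2})$ | Theorems 1 and 2 |

## 2 Related Works

In-context TD has been extended to softmax attention and to chain of thought (Xie et al., 2026a,b). Zhao et al. (2026) compress its context by an Arnoldi process, using a reciprocal operation that our architecture lacks. These works do not determine the best rate in $\Theta$.

The closest work on Transformers is Gatmiry et al. (2024). Under the analogous sparsity constraint, they show that in-context regression with condition number $\kappa$ takes depth of order $\sqrt\kappa$, which Chebyshev iteration attains. Our work differs in that (1) the Bellman equation is not symmetric, and its normal equations can have $\kappa\ge H^2$, so their construction gives no improvement on $H$; and (2) fixed matrix polynomials, which are optimal in their problem, are provably suboptimal in ours. Without sparsity the layers can rewrite the features, and regression needs only logarithmic depth (Vladymyrov et al., 2024).

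The closest work on policy evaluation is Goyal and Grand-Clément (2023). They obtain the $\sqrt H$ rate for reversible chains. They also rule out acceleration by first-order methods while the number of iterations is below the number of states. Akian et al. (2022) characterize the complex spectra that their momentum schemes can accelerate. We make no assumption on the spectrum, and our lower bound covers arbitrary weight matrices.

Several of our tools are borrowed. Multiplication by commutators on three registers is due to Ben-Or and Cleve (1992). Computing in memory that already holds data is the catalytic idea of Buhrman et al. (2014). Limits of small-width programs are studied by Bringmann et al. (2018). Multivariate approximation theory (Siciak, 1962) suggests that some polynomial in the transition probabilities has a square-root rate, but it gives no short program for one. Our lower bound combines a two-lane parity chain, as in Berry et al. (2007), with an estimate for incomplete polynomials in the spirit of Lorentz (1977). Theorem 3 applies the Green function method of Eiermann et al. (1985) to the eigenvalue sector of Dmitriev and Dynkin (1946).

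## 3 Preliminaries

We write $e_i$ for standard basis vectors, $\mathbf 1$ for the all-one vector, and $\log$ for $\log_2$. The norm $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. Constants are absolute unless a dependence is indicated.

### 3.1 Policy Evaluation

Throughout, $n\ge3$, $\gamma\in[1/2,1)$, $\varepsilon\doteq1-\gamma$ and $H\doteq1/\varepsilon$. Let $\mathcal P$ be the set of $n\times n$ row-stochastic matrices. A task is a pair $(P,r)$ with $P\in\mathcal P$ and $\|r\|_\infty\le1$. Its value function is
$$v=K^{-1}r,\qquad K\doteq I-\gamma P,$$
and $\|K^{-1}\|_\infty=H$. By continuity, restricting to ergodic chains changes none of the suprema below.

### 3.2 Linear Attention and Transformer

We use the model of Wang et al. (2025b), renaming their value matrix $V_l$. For a query state $q$,
$$Z_0\doteq\begin{bmatrix}I&e_q\\ \gamma P^\top&0\\ r^\top&0\end{bmatrix},\qquad Z_{l+1}\doteq Z_l+V_lZ_lM(Z_l^\top Q_lZ_l),\qquad M\doteq\operatorname{diag}(I_n,0).$$
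The output ${\rm TF}_L(Z_0;\theta)$ is the negated bottom-right entry of $Z_L$. The sparse space $\Theta$, written $\Theta_L$ at depth $L$, consists of the weights
$$V_l=\begin{bmatrix}0&0\\u_l&1\end{bmatrix},\qquad Q_l=\begin{bmatrix}A_l&0\\0&0\end{bmatrix},\qquad u_l\in\mathbb R^{1\times2n},\quad A_l\in\mathbb R^{2n\times2n}.$$
In $\Theta^{\rm Looped}$, all layers are equal. Weights may depend on $n$ and $\gamma$, but not on the task. We define
$${\rm err}(\theta)\doteq\varepsilon\sup_{P,r,q}|{\rm TF}_L(Z_0;\theta)-v_q|,\qquad L^*(n,H,\delta)\doteq\min\{L:{\rm err}(\theta)\le\delta\text{ for some }\theta\in\Theta_L\}.$$
For a matrix-valued function $W$, we likewise set ${\rm err}(W)\doteq\varepsilon\sup_P\|W(P)-K^{-1}\|_\infty$.

**Lemma 1.** *For $\theta\in\Theta_L$, we have ${\rm TF}_L(Z_0;\theta)=e_q^\top(W_\theta(P)r+b_\theta(P))$, where*
$$W_\theta=\sum_{l<L}N_lR_{l-1}\cdots R_0,\qquad R_l=I-N_l+PN_l'.$$
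*Each of $N_l,N_l'$ has the form $C+C'P^\top$, and the four constant matrices can be chosen freely through $A_l$. Moreover, ${\rm err}(\theta)\ge{\rm err}(W_\theta)$. If all $u_l$ vanish, then $b_\theta=0$ and equality holds.*

See Appendix B.1. In particular, the entries of $W_\theta$ are polynomials of degree less than $2L$ in the entries of $P$.

### 3.3 In-Context Temporal Difference Learning

The weights $\theta_L^{\rm TD}$ have $u_l=0$, $N_l=I$ and $N_l'=\gamma I$. They give $W=\sum_{l<L}(\gamma P)^l$ and ${\rm err}(\theta_L^{\rm TD})=\gamma^L$.

We call a predictor *polynomial TD* if $W(P)=f(P)$ for a real univariate polynomial $f$ that does not depend on the task. This covers tabular expected TD, started at zero, with any predetermined scalar step sizes, momentum terms and iterate averaging. After $L$ iterations, $\deg f<L$.

## 4 Inference Time Convergence

Our main result answers Question (i). For a sufficiently large absolute constant $C$, let
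$$\Gamma\doteq\min\left\{2^{Cn^2\log n},\ 2^{C\log^2(n\log H)}\right\}.$$

**Theorem 1.** *For $0<\delta\le1/16$, it holds that $L^*(n,H,\delta)\le\Gamma\sqrt H\ln(1/\delta)$.*

The weights use only the two blocks of $A_l$ that are nonzero in $\theta_L^{\rm TD}$.

**Theorem 2.** *There is a constant $c>0$ such that, for $0<\delta\le1/16$ and $\ell\doteq\ln(1/\delta)$,*
$$L^*(n,H,\delta)\ge c\sqrt{H\ell\,\big(\ell+\min\{n,H\ell\}\big)}.$$

For fixed $n$, the two theorems give $L^*=\Theta_n(\sqrt H\,\ell)$. More generally, $L^*=H^{1/2+o(1)}\ell$ whenever $\log n=o(\sqrt{\log H})$. At the other extreme, if $n\ge H\ell$, then $\theta_L^{\rm TD}$ has optimal depth up to a constant.

The construction starts from $K^{-1}=\operatorname{adj}(K)/\det K$. The adjugate is a fixed polynomial, so the difficulty lies in inverting one positive real number. There are two obstacles. First, the context has only $n$ writable entries, and the rewards occupy all of them. Second, $\det K$ ranges over $[H^{-n},1]$ a priori, and a Chebyshev approximation of the reciprocal on this interval has degree of order $H^{n/2}$. Five lemmas remove these obstacles.

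For $a\ne b$ and a polynomial $f$ in the entries of $P$, let $E_{ab}(f)\doteq I+fe_ae_b^\top$. We call $E_{ab}(c)$ and $E_{ab}(cP_{ij})$, for $c\in\mathbb R$, *elementary*. The *cost* $\chi(f)$ is the least $s\ge1$ such that the $3\times3$ matrix $E_{12}(f)$ is a product of $s$ elementary $3\times3$ matrices. By permuting coordinates, the same cost applies to every $E_{ab}(f)$.

**Lemma 2.** *For $c\in\mathbb R$ and any real univariate polynomial $p$ of degree at most $d$, where $d\ge1$,*
$$\chi(cf)\le\chi(f),\quad\chi(f+g)\le\chi(f)+\chi(g),\quad\chi(fg)\le2\chi(f)+2\chi(g),\quad\chi(p(f))\le22d\,\chi(f).$$

See Appendix B.2. The last bound must be linear in $d$, since a quadratic bound would cancel the square-root gain.

**Lemma 3.** *Let $F$ be an $n\times n$ matrix of polynomials and let $\eta>0$. There is $\theta\in\Theta$ with all $u_l=0$ and depth at most $1+6\sum_{i,j}(\chi(F_{ij})+1)$ such that $\|W_\theta-(I+PF)\|_\infty\le\eta$ on $\mathcal P$.*

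See Appendix B.3. Lemma 3 removes the first obstacle: the Transformer computes on top of the rewards and then restores them.

Now let $m\doteq n(n-1)$, and let $x\in[0,1]^m$ list the off-diagonal entries of $\gamma P$. For $y\in\mathbb R_{\ge0}^m$, indexed either by pairs $i\ne j$ or by $1,\dots,m$, define
$$D(y)\doteq\det\Big(\varepsilon I+\sum_{i\ne j}y_{ij}\,e_i(e_i-e_j)^\top\Big).$$

**Lemma 4.** *On $\mathcal P$, we have $D(x)=\det K\in[\varepsilon^n,1]$. Moreover:*

*(a) As a polynomial in $(\varepsilon,y)$, $D$ is homogeneous of degree $n$, has nonnegative coefficients, and is affine in each coordinate of $y$.*

*(b) Adding $\eta\ge0$ to one coordinate of $y$ multiplies $D(y)$ by at most $1+\eta H$.*

See Appendix B.4. By Lemma 4, the order of magnitude of $\det K$ is determined by the orders of magnitude of the individual entries, and entries below $\varepsilon$ need not be resolved. Each entry is a real number, and degree $\sqrt H$ suffices to resolve it at scale $\varepsilon$ near zero. The next two lemmas use this observation in different ways.

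**Lemma 5.** *There is a polynomial $g$ with $50^{-m}\le g\det K\le1$ on $\mathcal P$ and $\chi(g)\le2\cdot356^m\,m!\,\sqrt H$.*

**Lemma 6.** *There is a polynomial $g$ with $1/576\le g\det K\le1$ on $\mathcal P$ and $\chi(g)\le2^{O(\log^2(n\log H))}\sqrt H$.*

See Appendices B.5 and B.6. A geometric series turns either rough reciprocal into an accurate one, which proves Theorem 1 in Appendix B.7. Theorem 2 is proved in Appendix B.8.

## 5 Limits of TD and Looping

We now answer Question (ii) negatively. Let $\alpha\doteq n/(n+2)$.

**Theorem 3.** *Let $\mathcal E_L$ be the infimum of ${\rm err}(f(P))$ over real polynomials $f$ of degree less than $L$. Then*
$$\frac{1}{2H}\exp(-4LH^{-\alpha})\le\mathcal E_L\le\exp(-LH^{-\alpha}/5).$$
*The first inequality holds for all $L$. The second holds for all sufficiently large $L$, given $n$ and $H$.*

See Appendix B.9. On five states, for example, the best polynomial TD method needs order $H^{5/7}$ iterations per constant factor of accuracy. The Transformer needs order $H^{1/2}$ layers.

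**Theorem 4.** *Fix a sparse layer, and let $\theta_L\in\Theta^{\rm Looped}$ repeat it $L$ times. If $\limsup_L{\rm err}(\theta_L)^{1/L}\le\kappa<1$, then $\kappa\ge1-24H^{-(1-1/n)}$.*

See Appendix B.10. In particular, when $n\ge\log H$, no fixed layer improves the contraction gap $1-\gamma$ of in-context TD by more than a factor of $48$.

## 6 Global Minimum of Pretraining Loss

The preceding bounds concern the worst task. We now show that the separation also holds on average. Draw a task from a distribution and draw $q$ from the stationary distribution $\mu^P$. Define
$$\mathcal L(\theta)\doteq\mathbb E\big[({\rm TF}_L(Z_0;\theta)-v_q)^2\big].$$
The expected multi-task Monte Carlo update of Wang et al. (2025b) equals $-\frac12\nabla\mathcal L$. They study the norm of this update. We study $\mathcal L$ itself, because that norm vanishes at every stationary point and cannot rank them.

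Call a task distribution *regular* if $P$ has a density on $\mathcal P$ bounded below by a positive constant, and $r$ is independent of $P$ with positive definite covariance.

**Corollary 1.** *Fix $n$, $H$ and a regular task distribution. As $L\to\infty$,*
$$\exp\big(-12L/\sqrt H-o(L)\big)\le\inf_{\theta\in\Theta_L}\mathcal L(\theta)\le H^2\exp\big(-2L/(\Gamma\sqrt H)\big).$$
*In contrast, $\mathcal L(\theta)\ge\exp(-16LH^{-\alpha}-o(L))$ uniformly over the $\theta\in\Theta_L$ that implement polynomial TD.*

The corollary rests on one more lemma.

**Lemma 7.** *Under a regular distribution, every predictor $W(P)r+b(P)$ with $W$ polynomial of degree at most $d$ has loss at least $c'(d+n)^{-2m-2}\,{\rm err}(W)^2$. Here $c'>0$ depends only on $n$, $H$ and the distribution.*

Both proofs are in Appendix B.11. Since $\alpha\ge3/5$, we have $H^{\alpha-1/2}>8\Gamma$ once $H\ge2^{C'\log^2n}$ for a suitable constant $C'$. At such horizons, the loss of every polynomial TD method, including $\theta_L^{\rm TD}$, exceeds the infimum over $\Theta_L$ by a factor exponential in $L$. This is consistent with Wang et al. (2025b), whose statements concern the limit $L\to\infty$.

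## 7 Limitations and Future Works

First, our result concerns what the architecture can represent. The constructed weights are very large, we assume exact arithmetic, and we do not claim that pretraining finds them. Second, $\Gamma$ is large, so we predict no gain at settings such as $n=5$ and $\gamma=0.9$. We report no experiments. Third, the dependence on $n$ remains open between $\sqrt n$ and $\Gamma$. It would be interesting to know whether depth ${\rm poly}(n)\sqrt H\log(1/\delta)$ suffices. Finally, Theorem 4 treats a layer chosen independently of $L$, and we do not claim that its exponent is sharp.

## 8 Conclusion

On a fixed state space, the optimal depth of sparse linear attention for policy evaluation grows as the square root of the horizon, without any reversibility assumption. Neither scalar step sizes and momentum nor a fixed looped layer reaches this rate. At long horizons and on regular task distributions, global minimization of the Monte Carlo loss over deep untied weights therefore does not select polynomial TD.

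## A Classical Results

For F1 to F3, see standard texts on approximation, such as Achieser (1956).

**F1 (Bernstein, Markov).** Suppose $\deg p\le d$ and $|p|\le1$ on $[0,1]$. Then $|p'|\le2d^2$ on $[0,1]$, and for $z\in\mathbb C$,
$$|p(z)|\le\exp\big(d\operatorname{arcosh}(|z|+|1-z|)\big)\le\exp\big(2d\sqrt{|z|}\big).$$

**F2 (Chebyshev).** For $a>1$, the best uniform approximation of $1/(a-s)$ on $[-1,1]$ by polynomials of degree at most $d$ has error $(a-\sqrt{a^2-1})^d/(a^2-1)$.

**F3 (Jackson).** Convolving an $a$-Lipschitz, $2\pi$-periodic function with the Jackson kernel, an even probability density, gives a trigonometric polynomial of degree at most $d$ with uniform error $O(a/d)$.

**F4 (Matrix-forest theorem; Chaiken, 1982).** We have $D(y)=\sum_{\mathcal F}\varepsilon^{n-|\mathcal F|}\prod_{(i,j)\in\mathcal F}y_{ij}$. The sum is over acyclic sets of directed edges in which each vertex has at most one outgoing edge.

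**F5 (Berkowitz, 1984; Cook, 1985).** The $n\times n$ determinant has division-free arithmetic circuits of fan-in two and depth $O(\log^2n)$. Integer determinants, iterated sums and comparisons on $s$ input bits have Boolean circuits of fan-in two and depth $O(\log^2s)$.

**F6 (Dmitriev and Dynkin, 1946).** Every eigenvalue $\lambda\ne1$ of $P\in\mathcal P$ satisfies $|\arg(1-\lambda)|\le\pi/2-\pi/n$.

**F7 (Bernstein–Walsh; Walsh, 1935).** Let $\Omega\subset\mathbb C$ be compact and convex with nonempty interior. Let $G$ be the Green function of its complement with pole at infinity, extended by zero on $\Omega$. If $f$ is holomorphic on $\{G<b\}$ and $0<a<b$, there are polynomials $f_d$ of degree at most $d$ with $\limsup_d(\max_{G\le a}|f-f_d|)^{1/d}\le e^{a-b}$.

## B Proof of Theoretical Results

### B.1 Lemma 1

The first $2n$ rows of $Z_l$ never change. Their context columns form $X\doteq[I,\ \gamma P]^\top$. Define $N_l$ and $N_l'$ by
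$$A_l^\top X=\begin{bmatrix}-N_l\\N_l'/\gamma\end{bmatrix}.$$
They have the stated form, with the four constant matrices given by rescaled transposes of the four blocks of $A_l$. Also, $X^\top A_l^\top X=-N_l+PN_l'$.

Let $\rho_l^\top$ be the context part of the last row of $Z_l$. Let $w_l\in\mathbb R^n$ list the negated bottom-right entries of $Z_l$ for the $n$ queries. Then $\rho_0=r$, $w_0=0$, and block multiplication gives
$$\rho_{l+1}=\rho_l+(PN_l'-N_l)(\rho_l+X^\top u_l^\top),\qquad w_{l+1}=w_l+N_l(\rho_l+X^\top u_l^\top).\tag{1}$$
Unrolling (1) gives the formula, since the terms containing $u_l$ do not involve $r$. Comparing the rewards $r$ and $-r$ gives ${\rm err}(\theta)\ge{\rm err}(W_\theta)$. ∎

### B.2 Lemma 2

For $c\ne0$, conjugation by $\operatorname{diag}(c,1,1)$ preserves elementary matrices and maps $E_{12}(f)$ to $E_{12}(cf)$. The case $c=0$ is trivial. The sum and product rules follow from
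$$E_{12}(f+g)=E_{12}(f)E_{12}(g),\qquad E_{12}(fg)=E_{13}(f)E_{32}(g)E_{13}(-f)E_{32}(-g).$$

For the last rule, define
$$B\doteq E_{12}(f)E_{12}(-1)E_{21}(1)E_{12}(-1)=\begin{bmatrix}f&-1&0\\1&0&0\\0&0&1\end{bmatrix}.$$
Both $B$ and $B^{-1}$ are products of $\chi(f)+3$ elementary matrices. We have $B^ke_1=(U_k(f),U_{k-1}(f),0)^\top$, where $U_{-1}=0$, $U_0=1$ and $U_{k+1}(t)=tU_k(t)-U_{k-1}(t)$. As $U_k$ is monic of degree $k$, we can write $p=\sum_{k\le d}c_kU_k$. Then
$$Y\doteq E_{13}(c_0)\,B\,E_{13}(c_1)\cdots B\,E_{13}(c_d)\,B^{-d}=\prod_{k=0}^dB^kE_{13}(c_k)B^{-k}=I+ye_3^\top,$$
where $y=\sum_kc_kB^ke_1$ satisfies $y_1=p(f)$ and $y_3=0$. Therefore
$$E_{21}(1)\,Y\,E_{21}(-1)\,Y^{-1}=I+(E_{21}(1)-I)ye_3^\top=E_{23}(p(f)).$$
The number of factors is $2[d+1+2d(\chi(f)+3)]+2\le22d\chi(f)$. ∎

### B.3 Lemma 3

For constant matrices $T$ and $B$, let $(T,B)$ denote the layer with $u=0$, $N=I-T$ and $N'=B$. We introduce a bookkeeping vector $z$, initially zero, and let this layer act by
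$$(\rho,z)\mapsto(T\rho+PB\rho,\ z+B\rho).$$
By (1), the layer increases $\rho+w$ by $PB\rho$. Hence $\rho+w=r+Pz$ at every depth, and a final layer $(0,0)$ produces $w=r+Pz$.

For invertible $S$, the three layers $(S,0)$, $(STS^{-1},BS^{-1})$ and $(S^{-1},0)$ together act by
$$(\rho,z)\mapsto(T\rho+S^{-1}PB\rho,\ z+B\rho).\tag{2}$$
We obtain three instructions from (2), using a parameter $\lambda\to0$.

- **Apply $E_{ab}(c)$ to $\rho$.** Take $T=E_{ab}(c)$, $S=I$ and $B=0$.
- **Add $B\rho$ to $z$.** Take $T=I$ and $S=I/\lambda$. The change in $\rho$ is $\lambda PB\rho$, which tends to zero.
- **Apply $E_{ab}(cP_{ij})$ to $\rho$.** Take $T=I$ and $B=\lambda c\,e_je_b^\top$. Let row $a$ of $S^{-1}$ be $e_i^\top/\lambda$, and let its other rows be the remaining standard basis vectors. Then $B\to0$ and $S^{-1}PB\to cP_{ij}e_ae_b^\top$.

In each case the linear map on $(\rho,z)$ converges uniformly over the compact set $\mathcal P$. The same is then true of any fixed finite sequence of instructions.

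For each pair $(i,j)$, choose $a\ne j$ and do the following. Subtract $\rho_a$ from $z_i$, apply $E_{aj}(F_{ij})$, add $\rho_a$ to $z_i$, and apply $E_{aj}(-F_{ij})$. Because $n\ge3$, this takes at most $2\chi(F_{ij})+2$ instructions. It restores $\rho=r$ and adds $F_{ij}r_j$ to $z_i$. After all pairs we have $z=Fr$, so the limiting output is $(I+PF)r$. A sufficiently small $\lambda>0$ gives the claim. ∎

### B.4 Lemma 4

At $y=x$, the matrix defining $D$ is $\varepsilon I+\gamma(I-P)=K$. We have $\det K=\exp(-\sum_{k\ge1}\gamma^k\operatorname{tr}(P^k)/k)$ and $0\le\operatorname{tr}(P^k)\le n$. This gives $\varepsilon^n\le\det K\le1$. Part (a) follows from F4.

For (b), the matrix defining $D(y)$ is strictly diagonally dominant, has nonpositive off-diagonal entries, and maps $\mathbf 1$ to $\varepsilon\mathbf 1$. Its inverse $G$ is therefore nonnegative with row sums $H$. By the matrix determinant lemma, adding $\eta$ to $y_{ij}$ multiplies $D$ by $1+\eta(G_{ii}-G_{ji})\le1+\eta H$. ∎

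### B.5 Lemma 5

Let $J\doteq\lceil\log_4H\rceil$, so that $4^{-J}\le\varepsilon$ and $2^J\le2\sqrt H$. For $t=\sin^2\omega$ with $\omega\in[0,\pi/2]$, define the normalized Fejér kernels
$$\Phi_k(t)\doteq\prod_{j=0}^{k-1}\cos^2(2^j\omega)=\frac{\sin^2(2^k\omega)}{4^kt}.$$
Each $\Phi_k$ is a polynomial in $t$ of degree $2^k-1$. Set $\phi_k\doteq\Phi_k-\Phi_{k+1}=\Phi_k\sin^2(2^k\omega)$ for $k<J$, and $\phi_J\doteq\Phi_J$. Then
$$\phi_k\ge0,\qquad\sum_{k=0}^J\phi_k=1,\qquad\phi_k(t)\max\{1,4^kt\}\le1.\tag{3}$$
Define
$$g(x)\doteq\sum_{k\in\{0,\dots,J\}^m}\frac{\prod_{i=1}^m\phi_{k_i}(x_i)^2}{D(4^{-k_1},\dots,4^{-k_m})}.$$

**Upper bound.** Lemma 4(a) gives $D(x)\le D(4^{-k_1},\dots,4^{-k_m})\prod_i\max\{1,4^{k_i}x_i\}$. By (3), $g(x)D(x)\le\sum_k\prod_i\phi_{k_i}(x_i)=1$.

**Lower bound.** Write $x_i=\sin^2\omega_i$, and let $k_i$ be the largest $k\le J$ with $2^k\omega_i\le\pi/2$. Then $\Phi_{k_i}(x_i)\ge4/\pi^2$. If $k_i<J$, then $\sin^2(2^{k_i}\omega_i)\ge1/2$, and $\Phi_{k_i}\le1$ gives $4^{-k_i}\le2x_i$. If $k_i=J$, then $4^{-k_i}\le x_i+\varepsilon$.

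In both cases $\phi_{k_i}(x_i)\ge2/\pi^2>1/5$. By Lemma 4, replacing $x_i$ with $4^{-k_i}$ at most doubles $D$, whatever the other coordinates are. This single term therefore contributes at least $25^{-m}2^{-m}$ to $gD$.

**Cost.** Let $T(j,h)$ be the largest cost of a linear combination of products $\prod_{i\in\mathcal I}\phi_{k_i}(x_i)^2$, for a fixed set $\mathcal I$ of size $j$ and indices $k_i\le h$. Then $T(0,h)=1$. Since $\deg\phi_k^2<2^{k+2}$, Lemma 2 gives $\chi(\phi_k(x_i)^2)\le88\cdot2^k$.

Group the terms by their largest index $k$ and the first variable $i$ attaining it. Factoring $\phi_k(x_i)^2$ out of each group gives
$$T(j,h)\le\sum_{k=0}^h2j\big(88\cdot2^k+T(j-1,k)\big).$$
By induction, $T(j,h)\le356^j\,j!\,2^h$. Taking $j=m$ and $h=J$ completes the proof. ∎

### B.6 Lemma 6

We round the entries on several shifted grids and compare each rounded determinant with powers of two. Polynomials cannot round correctly near a threshold, but this affects only a minority of the grids.

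**Rounding.** Let $\eta\doteq\varepsilon/m$, $S\doteq4m$, $\beta\doteq1/(nS)$, and $\tau_j\doteq\eta(1+\beta)^j$ for $j\in\mathbb Z$. Put $y\doteq x+\eta\mathbf 1\in[\eta,2]^m$. Lemma 4 gives $D(x)\le D(y)\le eD(x)$.

For a shift $s\in\{0,\dots,S-1\}$, round each $y_i$ down to the nearest $\tau_j$ with $j\equiv s\pmod S$. This divides each coordinate by at most $(1+\beta)^S\le e^{1/n}$. Next, round these values and $\varepsilon$ down to multiples of $2^{-b}$. We can choose $b=O(\log(nH))$ so that each is again divided by at most $e^{1/n}$. Let $\widehat D_s$ be the determinant at the rounded values. By Lemma 4(a), each rounding divides the determinant by at most $e$. Hence
$$D(x)/8\le\widehat D_s\le8D(x).\tag{4}$$

**Boolean formulas.** The value $\widehat D_s$ is determined by the bits $[y_i\ge\tau_j]$ with $j\equiv s$. Only indices $j\ge1$ with $\tau_j\le2$ can give nonconstant bits, and there are $O(\beta^{-1}\log(mH))$ such indices. Each binary digit of a rounded entry is an OR of terms $[y_i\ge\tau_j]\wedge\neg[y_i\ge\tau_{j+S}]$.

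Let $\mathcal K$ be the set of integers in $[-4,n\log H]$. By F5, for each $k\in\mathcal K$, the predicate $[\widehat D_s\le2^{-k}]$ has an AND/NOT formula in these bits of depth at most $h=O(\log^2(n\log H))$.

Replace AND by multiplication and NOT by $a\mapsto1-a$. The resulting polynomial maps inputs in $[0,1]$ to $[0,1]$. On such inputs, perturbing each leaf by at most $\xi\doteq2^{-h}/12$ changes the output by at most $1/12$. By Lemma 2, its cost is at most $4^h$ times the largest cost of a leaf.

**Polynomial bits.** For $j\ge1$, consider the ramp function of $\sqrt{t+\eta}$ that is zero up to $\sqrt{\tau_{j-1}}$, is one from $\sqrt{\tau_j}$ onward, and is linear in between. Its transition has width at least $\beta\sqrt\eta/3$.

Substitute $t=\sin^2(\omega/2)$. The map $\omega\mapsto\sqrt{t+\eta}$ is $1$-Lipschitz, so the ramp is an even, $2\pi$-periodic, $3/(\beta\sqrt\eta)$-Lipschitz function of $\omega$. Even trigonometric polynomials are polynomials in $\cos\omega=1-2t$. Thus F3 gives a polynomial $B_j:[0,1]\to[0,1]$ of degree $O(1/(\xi\beta\sqrt\eta))$ such that
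$$\big|B_j(x_i)-[y_i\ge\tau_j]\big|\le\xi\qquad\text{unless }\tau_{j-1}<y_i<\tau_j.$$

Substitute these polynomials for the nonconstant bits, and let $a_k$ be the average of the resulting formulas over the $S$ shifts. The exceptional intervals are disjoint, so each coordinate spoils at most one shift. At least three quarters of the shifts are unspoiled. By (4), $a_k\in[0,1]$ satisfies
$$a_k\ge\tfrac34\cdot\tfrac{11}{12}\ge\tfrac23\ \text{ if }2^kD(x)\le\tfrac18,\qquad a_k\le\tfrac14+\tfrac1{12}=\tfrac13\ \text{ if }2^kD(x)>8.$$

**The reciprocal.** Let $\Psi(a)\doteq\Pr[\operatorname{Binomial}(N,a)>N/2]$, a polynomial of degree at most $N$. By Hoeffding's inequality, some $N=O(n\log H)$ gives $\Psi\ge1/2$ on $[2/3,1]$ and $\Psi\le\varepsilon^n$ on $[0,1/3]$. Define
$$g\doteq\frac1{18}\sum_{k\in\mathcal K}2^k\,\Psi(a_k).$$

Since $\varepsilon^n\le D(x)\le1$, some $k\in\mathcal K$ has $1/16<2^kD(x)\le1/8$. This gives $18gD\ge1/32$. The terms with $2^kD(x)\le8$ contribute at most $16$ to $18gD$. The others contribute at most $\varepsilon^n\sum_{k\in\mathcal K}2^k\le2$. Thus $1/576\le gD\le1$. Finally, Lemma 2 gives
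$$\chi(g)=O\big(|\mathcal K|\cdot N\cdot S\cdot4^h\cdot2^hnS\sqrt{mH}\big)=2^{O(\log^2(n\log H))}\sqrt H.\qquad∎$$

### B.7 Theorem 1

Take $g$ from Lemma 5 or Lemma 6, so that $1/\Lambda\le gD\le1$ with $\Lambda=50^m$ or $\Lambda=576$, respectively. Let $k\doteq\lceil\Lambda\ln(2/\delta)\rceil$ and
$$F\doteq\gamma\operatorname{adj}(K)\,g\sum_{j=0}^{k-1}(1-gD)^j=\gamma\big(1-(1-gD)^k\big)K^{-1}.$$
Since $K^{-1}=I+\gamma PK^{-1}$, we have
$$\|I+PF-K^{-1}\|_\infty=(1-gD)^k\,\|\gamma PK^{-1}\|_\infty\le He^{-k/\Lambda}\le H\delta/2.$$

By F5 and Lemma 2, $D$ and the entries of $\operatorname{adj}(K)$ have cost $2^{O(\log^2n)}$. The sum in $F$ is a univariate polynomial in $gD$ of degree less than $k$. Hence
$$\chi(F_{ij})=O\big(k\,(\chi(g)+2^{O(\log^2n)})\big).$$
Lemma 3 with $\eta=H\delta/2$ gives weights with ${\rm err}(\theta)\le\delta$ and depth $O(n^2\max_{i,j}\chi(F_{ij}))$. The two choices of $g$ give the two terms in $\Gamma$. ∎

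### B.8 Theorem 2

Let $\theta\in\Theta_L$ satisfy ${\rm err}(\theta)\le\delta$, and write $W=W_\theta$.

**Dependence on accuracy.** For $t\in[0,1]$, let $P_t\doteq(1-t)I+t\mathbf 1\mathbf 1^\top/n$. Take $r=e_1-e_2$ and $q=1$. With $s=1-2t$ and $a=(1+\varepsilon)/(1-\varepsilon)$,
$$\varepsilon v_1=\frac{\varepsilon}{\varepsilon+\gamma t}=\frac{a-1}{a-s}.$$
The function $\varepsilon e_1^\top W(P_t)r$ is a polynomial of degree at most $2L$. By F2 and $\varepsilon\le1/2$,
$${\rm err}(W)\ge\frac\gamma2\Big(\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}\Big)^{2L}\ge\frac14e^{-6L/\sqrt H}.\tag{5}$$
As $\ell\ge2\ln4$, this gives $L\ge\ell\sqrt H/12$.

**Dependence on the number of states.** Let $k\doteq\min\{\lfloor n/2\rfloor-1,\lfloor H\ell/4\rfloor\}$. We claim that $L\ge\sqrt{kH\ell}/27$. If $k<2\ell$, the claim follows from the first part. Assume $k\ge2\ell$.

Label $2k+2$ states as $(i,s)$ with $0\le i\le k$ and $s=\pm1$. For $\sigma\in\{\pm1\}^k$ and $t\in[0,1]^k$, define $P_{\sigma,t}$ as follows. For $1\le i\le k$, state $(i-1,s)$ moves to $(i,\sigma_is)$ with probability $t_i$ and otherwise stays put. All other states are absorbing. The reward is $s$ at $(k,s)$ and zero elsewhere. For $q=(0,+1)$, the Bellman equation gives
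$$\varepsilon v_q=\prod_{i=1}^k\frac{\sigma_i\gamma t_i}{\varepsilon+\gamma t_i}.$$
Define the polynomial
$$G(t)\doteq2^{-k}\sum_\sigma\sigma_1\cdots\sigma_k\;\varepsilon e_q^\top W(P_{\sigma,t})r.$$
If $t_i=0$, then $P_{\sigma,t}$ does not depend on $\sigma_i$, so $G(t)=0$. Thus $t_1\cdots t_k$ divides $G$. The univariate polynomial $p(z)\doteq G(z,\dots,z)$ is therefore divisible by $z^k$. It has degree at most $2L$ and satisfies
$$\Big|p(z)-\Big(\frac{\gamma z}{\varepsilon+\gamma z}\Big)^k\Big|\le\delta\qquad\text{for }z\in[0,1].$$
In particular, $|p|\le2$ on $[0,1]$.

At $\tau\doteq4k/(H\ell)\le1$, we get $p(\tau)\ge e^{-k\varepsilon/(\gamma\tau)}-\delta\ge\sqrt\delta-\delta\ge2\delta$. Apply the maximum principle to $p(z)/z^k$ on $|z|\le e\tau$, and then apply F1. This yields
$$2e^{-\ell}\le p(\tau)\le2e^{-k}\exp\big(4L\sqrt{e\tau}\big).$$
Since $k-\ell\ge k/2$, we obtain $L\ge k/(8\sqrt{e\tau})\ge\sqrt{kH\ell}/27$, as claimed.

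Finally, $\min\{n,H\ell\}\le4k+4\le4k+2\ell$. The two bounds together prove the theorem. ∎

### B.9 Theorem 3

**Lower bound.** Let $\Pi$ be the convex hull of the $n$-th roots of unity. Every $\lambda\in\Pi$ is an eigenvalue of a stochastic circulant matrix. The spectral radius is at most $\|\cdot\|_\infty$, so
$$|f(\lambda)-(1-\gamma\lambda)^{-1}|\le H\,{\rm err}(f(P)).$$
Hence $p(z)\doteq1-(1-\gamma z)f(z)$ has degree at most $L$, equals one at $1/\gamma$, and satisfies $|p|\le2H\,{\rm err}(f(P))$ on $\Pi$.

Let $\psi$ map $\{|w|>1\}$ conformally onto the exterior of $\Pi$, with $\psi(\infty)=\infty$ and $\psi(1)=1$. The Schwarz–Christoffel formula (Driscoll and Trefethen, 2002) gives $\psi'(w)=c(1-w^{-n})^{2/n}$. Here $c$ is the capacity of $\Pi$, and $c\ge1/2$ because $\Pi$ contains a disk of radius $1/2$. Define $b>0$ by $\psi(e^b)=1/\gamma$. Then
$$2\varepsilon\ge\frac1\gamma-1=c\int_0^b\big(2\sinh(ns/2)\big)^{2/n}ds\ge\frac{n^{2/n}\,b^{1+2/n}}{2(1+2/n)}\ge\frac{b^{1/\alpha}}2.$$
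Thus $b\le4\varepsilon^\alpha$. The maximum principle for $p(\psi(w))/w^L$ gives $1\le2H\,{\rm err}(f(P))\,e^{Lb}$, which is the lower bound.

**Upper bound.** Let $\Omega$ be the intersection of the closed unit disk with the closed sector in F6. It contains the spectrum of every $P\in\mathcal P$. Its Green function satisfies $G(z)\ge\ln|z|$, because $\Omega$ lies in the unit disk.

The domain $\{0<|z-1|<3,\ |\arg(z-1)|<\pi/2+\pi/n\}$ is disjoint from $\Omega$. On this domain, consider the harmonic function $(\ln2)\operatorname{Re}\big[((z-1)/3)^\alpha\big]$. It vanishes on the two boundary rays. On the boundary arc, where $|z|\ge2$, it is at most $\ln2\le G$. The maximum principle gives
$$G(1/\gamma)\ge(\ln2)(\varepsilon/3)^\alpha>\varepsilon^\alpha/5.$$

Choose $a>0$ with $G(1/\gamma)-a>\varepsilon^\alpha/5$, and apply F7 to $(1-\gamma z)^{-1}$. By compactness, $(zI-P)^{-1}$ is bounded uniformly over $P\in\mathcal P$ and $z$ on the curve $\{G=a\}$. Cauchy's formula on this curve transfers the approximation rate to $\sup_P\|f_d(P)-K^{-1}\|_\infty$. Taking real parts of the coefficients does not increase this error. ∎

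### B.10 Theorem 4

By Lemma 1, $W_L\doteq W_{\theta_L}=N\sum_{l<L}R^l$. For each $P$ we have $W_L\to K^{-1}$, so $N$ is invertible. The identity $NR^L=W_{L+1}-W_L$ then shows that $R$ has spectral radius at most $\kappa$. Passing to the limit gives $KN=I-R$. Therefore
$$(1-\kappa)^n\le|\det K\det N|\le2^n\qquad\text{on }\mathcal P.$$

For $P_t$ as in Appendix B.8, $\det K=\varepsilon(\varepsilon+\gamma t)^{n-1}$. This is at least $\varepsilon2^{-n}$ for $t\in[1/2,1]$, so $|\det N(P_t)|\le4^nH$ there. The polynomial $\det N(P_t)$ has degree at most $n$. Rescaling the interval and using F1 with $e^{\operatorname{arcosh}3}<6$ gives $|\det N(P_0)|\le24^nH$. At $P_0=I$ we conclude that $(1-\kappa)^n\le24^n\varepsilon^{n-1}$. ∎

### B.11 Lemma 7 and Corollary 1

**Lemma 7.** Choose $(i,j)$ with $\max_P|(W-K^{-1})_{ij}|\ge H\,{\rm err}(W)/n$. The function $p\doteq(\det K)(W-K^{-1})_{ij}$ is a polynomial of degree at most $d+n$. Let $|p|$ attain its maximum $p^*$ on $\mathcal P$ at $P^*$. Lemma 4 gives $p^*\ge\varepsilon^nH\,{\rm err}(W)/n$.

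Set $t\doteq1/(4(d+n)^2)$. By Markov's inequality (F1) along a segment, $|p(P)|\ge p^*/2$ at every $P=(1-t)P^*+tP'$ with $P'\in\mathcal P$. Restrict $P'$ to have all entries at least $1/(2n)$. Since $\mathcal P$ has dimension $m$, the resulting matrices $P$ have probability at least $c''t^m$, where $c''>0$ depends only on $n$ and the density.

For these matrices, $\mu^P_i\ge\min_kP_{ki}\ge t/(2n)$. Also $|(W-K^{-1})_{ij}|\ge p^*/2$, because $\det K\le1$. Conditional on such a $P$ and on $q=i$, the mean squared error is at least its variance over $r$. This variance is at least $\lambda_{\min}(\operatorname{Cov}r)(p^*/2)^2$. Multiplying the three factors proves the lemma. ∎

**Corollary 1.** For large $L$, apply Theorem 1 with $\delta=\exp(-L/(\Gamma\sqrt H))$, padding with layers that have $A_l=0$. The upper bound follows from $\mathcal L(\theta)\le H^2{\rm err}(\theta)^2$. Inequality (5) holds for every $\theta\in\Theta_L$, so Lemma 7 gives the lower bound.

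Finally, suppose $W_\theta(P)=f(P)$ on $\mathcal P$. Then $f(1-t)=e_1^\top W_\theta(P_t)(e_1-e_2)$, so $\deg f<2L$. Theorem 3 gives ${\rm err}(W_\theta)\ge\exp(-8LH^{-\alpha})/(2H)$, and Lemma 7 gives the last claim. ∎
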